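\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dt}{\mathtt{DT}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{On the Number of Minimal Sufficient Reasons\\ for Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A single prediction of a decision tree can be explained in many ways. Audemard, Bellart, Bounia, Koriche, Lagniez and Marquis proved that even its sufficient reasons of minimal size can be exponentially numerous: for every odd $n$, there is a tree with $2n+1$ nodes and depth $(n+1)/2$ for which some instance has $2^{(n-1)/2}$ of them. In this paper, we prove this theorem by listing the reasons. The proof consists of two direct checks on the output of the tree, and it uses no induction, no auxiliary lemma and no earlier result about prime implicants. The same checks give $3^{n/3}$ minimal sufficient reasons with $n$ decision nodes when $3$ divides $n$, and a short separate argument determines the exact maximum for every $n$. We finally consider the companion bound for trees of logarithmic depth. We prove it for a suitable instance, and we show that it cannot hold for all instances, as originally stated.
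\end{abstract}

\section{Introduction}

One way to justify the prediction made by a classifier on an instance is to exhibit characteristics of the instance that force this prediction. An irredundant set of such characteristics is called a \emph{sufficient reason} \cite{DH20}, or a prime implicant explanation \cite{SCD18}. An instance usually has several sufficient reasons, so one may hope to report at least all the shortest ones, especially when the classifier is as simple as a decision tree.

Audemard et al.\ \cite{ABBKLM21} showed that this is impossible in general. Their main theorem (Proposition~2 in \cite{ABBKLM21}) says that the number of sufficient reasons of minimal size can be exponential in the size of the tree. Its proof has three stages. It starts from the recursive description of the prime implicants of an arbitrary Boolean function \cite{BHMS84}. It then turns this description into a recursion for sufficient reasons, which requires keeping track of subsumed terms and takes most of the work. Lastly, it applies this recursion in an induction on the depth of a comb-shaped tree. The theorem is quoted from \cite{ABBKLM21} in later work on enumerating explanations \cite{DJ22,dCM22}.

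Other general tools can be specialized to obtain such a count. Izza, Ignatiev and Marques-Silva \cite{IIM20} reduce the enumeration of the sufficient reasons given a tree to that of minimal hitting sets, and a clausal form of this reduction underlies the algorithms of \cite{ABBKLM21}. Darwiche and Ji \cite{DJ22} give a monotone formula whose prime implicants are the sufficient reasons. Huang and van Bremen \cite{HvB26} realize any nonempty family of pairs as the sets to be hit, with a tree of size $O(n^2)$. When no instance is fixed, exponential lower bounds on the number of prime implicants of a short DNF formula are classical \cite{CM78}, and the extremal formulae come from decision trees without repeated variables \cite{SST08}.

In this paper, we show that the theorem can be proved without any general characterization of sufficient reasons. We keep the tree of \cite{ABBKLM21} and write down a list of terms of equal size. We check that each of them forces the output $1$, and that every term which covers the instance and forces the output $1$ contains one of them. This is the whole proof. The list is suggested by the hitting set viewpoint of \cite{IIM20}, but both checks are made by just running the tree.

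We add two complements, on which this proof does not depend. The first gives the largest possible number of sufficient reasons for a given tree size. The second corrects and reproves the bound of \cite{ABBKLM21} for trees of logarithmic depth. The algorithmic results of \cite{ABBKLM21} are not revisited, and our comments on its statements refer to the arXiv version.

Section~\ref{formal} fixes the definitions and describes the tree. Section~\ref{counting} states the main result and its two complements, and Section~\ref{conclusion} concludes. All the proofs are gathered after the references.

\section{Decision Trees and Sufficient Reasons}\label{formal}

An \emph{instance} is an assignment $\vec x \in \{0,1\}^n$ to $n$ Boolean variables. A \emph{literal} is a variable or its negation. A \emph{term} is a conjunction of literals, identified with the set of these literals, and its \emph{size} is their number. A term \emph{covers} $\vec x$ if all its literals are true in $\vec x$. It is an \emph{implicant} of a Boolean function $f$ if $f$ takes the value $1$ on every instance that it covers. An implicant is \emph{prime} if it strictly contains no other implicant.

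\begin{definition}[Decision Tree]
A \emph{decision tree} is either a leaf labeled $0$ or $1$, or a \emph{decision node} labeled by a variable $v$, together with two decision trees in which $v$ does not occur, called its $0$-child and its $1$-child. The output $T(\vec x)$ is the label of the leaf reached by moving, at each decision node, to the child given by the value of its variable in $\vec x$. The \emph{depth} of $T$ is the largest number of decision nodes on a path from the root to a leaf.
\end{definition}

We write $\dt_n$ for the set of decision trees over $n$ variables. A tree with $N$ decision nodes has $N+1$ leaves, hence $2N+1$ nodes.

\begin{definition}[Sufficient Reason, Minimal Sufficient Reason]
The \emph{sufficient reasons} for $\vec x$ given $T$ are the prime implicants of $T$ that cover $\vec x$ if $T(\vec x)=1$, and those of $\neg T$ that cover $\vec x$ otherwise. Those of smallest size are called \emph{minimal}.
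\end{definition}

Exchanging the labels $0$ and $1$ at the leaves does not change the sufficient reasons, so we may assume $T(\vec x)=1$ when convenient. The tree used in \cite{ABBKLM21} is best described by what it does.

\begin{definition}[Comb]
For $m \geq 0$, the \emph{comb} $T_m$ is the following tree over the variables $y_1,z_1,\dots,y_m,z_m,w$:
\begin{quote}
Test $y_1,\dots,y_m$ in this order. At the first $y_i$ equal to $0$, test $z_i$ and output its value. If there is no such $y_i$, test $w$ and output its value.
\end{quote}
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.6,
  dec/.style={circle,draw,minimum size=7mm,inner sep=0pt},
  lf/.style={rectangle,draw,minimum size=5mm}]
\node[dec] (y1) at (3,6) {$y_1$};
\node[dec] (z1) at (0,4) {$z_1$};
\node[dec] (y2) at (6,4) {$y_2$};
\node[dec] (z2) at (4,2) {$z_2$};
\node[dec] (w) at (8,2) {$w$};
\node[lf] (a0) at (-1,2) {$0$};
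\node[lf] (a1) at (1,2) {$1$};
\node[lf] (b0) at (3,0) {$0$};
\node[lf] (b1) at (5,0) {$1$};
\node[lf] (c0) at (7,0) {$0$};
\node[lf] (c1) at (9,0) {$1$};
\foreach \p/\q in {y1/z1,y2/z2,z1/a0,z2/b0,w/c0} \draw[->,dashed] (\p) -- (\q);
\foreach \p/\q in {y1/y2,y2/w,z1/a1,z2/b1,w/c1} \draw[->] (\p) -- (\q);
\end{tikzpicture}
\caption{The comb $T_2$. Dashed edges lead to $0$-children.}\label{fig:comb}
\end{figure}

\begin{example}
Figure~\ref{fig:comb} shows $T_2$. The all-ones instance has four sufficient reasons, all of them minimal: $w\wedge y_1\wedge y_2$, $w\wedge y_1\wedge z_2$, $w\wedge z_1\wedge y_2$, and $w\wedge z_1\wedge z_2$.
\end{example}

\section{Counting Sufficient Reasons}\label{counting}

\paragraph{Exponentially many minimal sufficient reasons.}
The example shows the general pattern: a sufficient reason consists of $w$ and one member of each pair $\{y_i,z_i\}$. Setting $z_i$ to $0$ in the instance removes one of the two options in the $i$-th pair. This gives the main result.

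\begin{proposition}\label{prop:main}
Let $n=2m+1$ with $m\geq 0$. The tree $T_m\in\dt_n$ has depth $\frac{n+1}{2}$ and $2n+1$ nodes. For every $r\in\{0,\dots,m\}$, there is an instance that has exactly $2^r$ sufficient reasons given $T_m$, and all of them are minimal. In particular, some instance has exactly $2^{(n-1)/2}$ minimal sufficient reasons.
\end{proposition}

The case $r=m$ is the theorem established in \cite{ABBKLM21}. The count is printed there as $2^{\sqrt{n-1}}$, because of a slip in the last line of the proof, which obtains $2^{k-1}$ with $k=(n+1)/2$. The printed value is not always an integer (take $n=3$), and it is at most $2^{(n-1)/2}$ for every odd $n\neq 3$. Whenever $\sqrt{n-1}$ is an integer, Proposition~\ref{prop:main} also yields the printed value exactly, with $r=\sqrt{n-1}$.

\paragraph{The largest possible number.}
If the depth is not prescribed, the pairs $\{y_i,z_i\}$ can be replaced by blocks of any size. Let $g(N)$ be the largest product of positive integers whose sum is $N$, with $g(0)=1$. For $N\geq 2$, it is well known that $g(N)$ equals $3^{N/3}$, $4\cdot 3^{(N-4)/3}$ or $2\cdot 3^{(N-2)/3}$, according to whether $N$ is $0$, $1$ or $2$ modulo $3$. These numbers, and the use of disjoint triples to attain them, are familiar from the work of Moon and Moser on maximal cliques \cite{MM65}.

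\begin{proposition}\label{prop:max}
Given a decision tree with $N$ decision nodes, every instance has at most $g(N)$ sufficient reasons. For every $N\geq 1$, there is a tree in $\dt_N$ with $N$ decision nodes for which some instance has exactly $g(N)$ minimal sufficient reasons.
\end{proposition}

Thus, for a given tree size, the worst case is exactly the same for minimal sufficient reasons as for all sufficient reasons.

\paragraph{Trees of logarithmic depth.}
Proposition~1 in \cite{ABBKLM21} asserts that, for some tree of depth $\log_2(n+1)$, \emph{every} instance has at least $\lfloor (3/2)^{(n+1)/2}\rfloor$ sufficient reasons. The induction given there needs both children of each decision node above the last level to classify the instance in the same way. This is true of some instances only, and the quantifier has to be changed.

\begin{proposition}\label{prop:log}
Let $n=2^k-1$ with $k\geq 1$, and let $L=\lfloor (3/2)^{(n+1)/2}\rfloor$.
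\begin{itemize}
\item[(a)] There is a tree in $\dt_n$ of depth $k$ for which some instance has at least $L$ sufficient reasons.
\item[(b)] If $k\geq 2$, then for every tree of depth at most $k$, some instance has fewer than $L$ sufficient reasons.
\end{itemize}
\end{proposition}

\begin{example}
For $n=3$, we have $L=2$, and the complete tree of depth $2$ considered in \cite{ABBKLM21} is the comb $T_1$. The all-ones instance has two sufficient reasons. The instance with $y_1=w=1$ and $z_1=0$ has only one, namely $w\wedge y_1$.
\end{example}

\section{Conclusion}\label{conclusion}

A decision tree can offer many independent choices between interchangeable features, at the cost of one decision node per feature. This is why minimal sufficient reasons can be exponentially numerous, and once the choices are made explicit the theorem of \cite{ABBKLM21} follows directly from the definitions. By Proposition~\ref{prop:max}, no tree of the same size produces more sufficient reasons than the best tree built in this way.

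\section*{Proofs}

\noindent{\bf Proof of Proposition \ref{prop:main}}
\begin{proof}
The tree $T_m$ has one decision node per variable, hence $2n+1$ nodes, and its longest paths make $m+1$ tests. Let $\vec x$ set $z_{r+1},\dots,z_m$ to $0$ and all the other variables to $1$. Call \emph{selection} any term
\[
w\wedge \ell_1\wedge\dots\wedge \ell_m \qquad\text{with } \ell_i\in\{y_i,z_i\} \text{ for each } i.
\]
Exactly $2^r$ selections cover $\vec x$.

\emph{Every selection is an implicant of $T_m$.} The tree outputs either the value of $w$, or the value of some $z_i$ such that $y_i=0$. If a selection is true, this value is $1$. In particular, $T_m(\vec x)=1$.

\emph{Every implicant $t$ of $T_m$ that covers $\vec x$ contains a selection.} Otherwise, $t$ contains no literal from one of the sets $\{w\},\{y_1,z_1\},\dots,\{y_m,z_m\}$. Set the variables of that set to $0$ in $\vec x$. The resulting instance is still covered by $t$, and the tree outputs $0$ on it, a contradiction.

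All selections have size $m+1$, so none contains another. Hence the sufficient reasons for $\vec x$ are exactly the $2^r$ selections that cover it, and all of them are minimal.
\end{proof}

This completes the proof of the main result. The rest of the appendix concerns the two complements.

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:max}}

\smallskip
For a fixed instance $\vec x$, let $P(T)$ be the set of prime implicants of $T$ that cover $\vec x$. This set is empty if $T(\vec x)=0$. The upper bound uses a form of the recursion found in \cite{ABBKLM21} and in \cite[Proposition~7]{DJ22}, which we prove directly.

\begin{lemma}\label{lem:root}
Suppose that the root of $T$ tests $v$. Let $\ell$ be the literal over $v$ that is true in $\vec x$, let $A$ be the child to which $\vec x$ is sent, and let $B$ be the other child. Then $P(T)$ consists of the inclusion-minimal terms among
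\[
s\cup u, \qquad\text{where } s\in P(A), \text{ and } u=\{\ell\} \text{ or } u\in P(B).
\]
\end{lemma}

\begin{proof}[Proof of the lemma]
Let $t$ cover $\vec x$. Then $t$ allows the value of $v$ that leads to $A$, and it allows the value that leads to $B$ exactly when $\ell\notin t$. Neither child depends on $v$. So $t$ is an implicant of $T$ if and only if it is an implicant of $A$ and, in addition, it contains $\ell$ or is an implicant of $B$. This holds if and only if $t$ contains one of the terms $s\cup u$, all of which cover $\vec x$.
\end{proof}

\begin{proof}[Proof of the proposition]
Concatenating two lists of integers gives $g(a)g(b)\leq g(a+b)$. Adding $1$ to one entry of an optimal list gives
\begin{equation}\label{eq:g}
g(b)+1\leq g(b+1)\qquad\text{for } b\geq 1.
\end{equation}

For the upper bound, it is enough to show $|P(T)|\leq g(N)$, which we do by induction on $N$. For a leaf, $|P(T)|\leq 1=g(0)$. Otherwise, let $A$ and $B$ be as in Lemma~\ref{lem:root}, with $a$ and $b$ decision nodes, so that $N=a+b+1$. If $b\geq 1$, there are at most $1+g(b)\leq g(b+1)$ choices for $u$. If $b=0$, only $1=g(b+1)$ choice can give an inclusion-minimal term: $u=\{\ell\}$ if $B$ is a $0$-leaf, and $u=\emptyset$ if $B$ is a $1$-leaf. In both cases,
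\[
|P(T)|\leq g(a)\,g(b+1)\leq g(N).
\]

To attain the bound, split $N$ variables into blocks $Y_1,\dots,Y_q$ whose sizes have product $g(N)$, and pick $y_i\in Y_i$ for each $i$. The tree tests $y_1,\dots,y_q$ in order, and outputs $1$ if all of them are $1$. At the first $y_i$ equal to $0$, it tests the other variables of $Y_i$ in turn, outputs $1$ as soon as one of them is $1$, and outputs $0$ if none is. This tree has $N$ decision nodes.

The output is $0$ only if a whole block is $0$. So a term made of one positive literal from each block is an implicant. Conversely, setting a single block to $0$ in the all-ones instance gives the output $0$. So every implicant that covers the all-ones instance meets every block. The sufficient reasons for this instance are therefore the $g(N)$ terms made of one positive literal from each block, and they all have size $q$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:log}}
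\begin{proof}
Put $M=2^{k-1}=(n+1)/2$, so that $L=\lfloor(3/2)^M\rfloor$.

(a) As in \cite{ABBKLM21}, let $C_1$ test one variable and output its value, and let $C_{j+1}$ test a new variable and have as children two copies of $C_j$ over disjoint sets of variables. Then $C_k\in\dt_n$ has depth $k$. Let $\vec x$ be the all-ones instance, on which each $C_j$ outputs $1$, and let $a_j=|P(C_j)|$.

Apply Lemma~\ref{lem:root} to $C_{j+1}$. The root and the two children use disjoint sets of variables, and $\emptyset\notin P(B)$ because $B$ is not constant. Hence distinct pairs $(s,u)$ give incomparable terms $s\cup u$, and $a_{j+1}=a_j(a_j+1)$. We get $a_1=1$ and $a_2=2$, which are the values of $L$ for $k=1$ and $k=2$. Next, $a_3=6>(3/2)^4$. Since $a_{j+1}\geq a_j^2$, it follows that $a_k>(3/2)^M$ for every $k\geq 3$.

(b) Let $T$ have depth at most $k$. If $T$ computes a constant, the empty term is the only sufficient reason, while $L\geq 2$. Otherwise, as long as the two children of the root compute the same function, replace $T$ by one of them. This preserves the function computed, hence the sufficient reasons, and it ends at a decision node whose children disagree on some instance $\vec x$.

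We may assume $T(\vec x)=1$. In the notation of Lemma~\ref{lem:root}, we then have $B(\vec x)=0$, so $P(B)$ is empty and $|P(T)|\leq|P(A)|$. The tree $A$ has depth at most $k-1$, hence at most $M-1$ decision nodes. Since $g$ is nondecreasing and $M\geq 2$, Proposition~\ref{prop:max} and \eqref{eq:g} give
\[
|P(T)|\leq g(M-1)<g(M).
\]
Finally, $c\leq(3/2)^c$ for every positive integer $c$: this holds for $c=1$ and $c=2$, and $(c+1)/c\leq 3/2$ for $c\geq 2$. So $g(M)\leq(3/2)^M$. As $g(M)$ is an integer, $g(M)\leq L$, and $\vec x$ has fewer than $L$ sufficient reasons.
\end{proof}

\end{document}
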